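# A Short Proof of the Asymptotic Optimality of SURE Shrinkage for Heteroscedastic Normal Means

Claude

*Autonomous unpublished manuscript*

Shrinkage estimators are often tuned by minimizing Stein's unbiased risk estimate (SURE). For $p$ independent normal observations with known unequal variances, Xie, Kou, and Brown (2012) proved, under moment conditions on the means and variances, that SURE approaches the loss uniformly as $p\to\infty$. The tuned estimator is therefore asymptotically as good as the oracle of its class. Their proof uses a reduction to partial sums, Doob's maximal inequality and, for a data-driven location, estimates of normal extremes. We give in this article a self-contained proof that uses none of these. It rests on the recursion $W_k=(W_{k-1}+\xi_k)^+$, which bounds a weighted sum for all monotone weights at once. A single finite-sample inequality then covers the parametric and semiparametric estimators and all three shrinkage locations. The modes of convergence are the original ones, and the conditions are no stronger than those used in the original proofs.

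KEY WORDS: Asymptotic optimality; Heteroscedasticity; Lindley recursion; Monotone shrinkage; Unbiased risk estimate.

## 1. INTRODUCTION

Shrinkage has been a standard way of estimating many means together since the work of James and Stein (1961). When the variances are unequal, one must decide how far to shrink each coordinate, and a natural rule is to minimize the unbiased risk estimate of Stein (1981). Xie, Kou, and Brown (2012; hereafter XKB) showed that this rule is asymptotically optimal under the conditions recalled in Section 2. They treated the shrinkage factors generated by a normal prior, as well as the larger class of factors that are monotone in the variance. Their central result is that SURE is *uniformly* close to the loss.

Several routes to results of this kind are known. XKB followed Li (1986, Lemma 2.1) in reducing a supremum over monotone weights to a maximum of partial sums, and bounded that maximum by Doob's $L^2$ inequality. A further lemma, based on normal extremes, handled the data-driven location. Xie, Kou, and Brown (2016) and Kou and Yang (2017) carried the Li–Doob argument to other sampling distributions and to regression. Kwon (2025) instead combined a uniform law of large numbers with uniform integrability. That approach reaches matrix-valued shrinkage, but it assumes uniformly bounded fourth moments and variances bounded away from zero, so it does not recover the XKB theorems in full. For equal variances, Kneip (1994) studied ordered linear smoothers, Beran and Dümbgen (1998) worked with entropy conditions, and Ma, Foster, and Stine (2015) gave finite-sample bounds for monotone shrinkage. Among the proofs known to us that give the XKB theorems at full strength, the Li–Doob argument is the simplest.

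We show that both halves of that argument can be dropped. The waiting-time recursion of Lindley (1952) satisfies two one-line inequalities. The first telescopes against any monotone weights, and the second telescopes in expectation. They replace Li's lemma and Doob's inequality, including the stopping-time argument and tail integration behind the latter. The lemma on normal extremes is replaced by the familiar device of bounding a maximum by a sum of fourth powers. Apart from the first four normal moments, we use only the triangle, Cauchy–Schwarz, and Markov inequalities.

The ingredients are classical. Squaring the Lindley recursion is an idea of Kingman (1962). The resulting moment bound, expressed for maxima of partial sums, is Theorem 2 of Newman and Wright (1981), who proved it for associated variables by the same kind of induction. Our Lemma 3.1 could thus also be deduced from their theorem and Li's lemma. What we add is the observation that the recursion acts directly on the shrinkage factors, so that neither a reduction nor an imported maximal inequality is needed. The expansion of SURE minus the loss, and the passage from uniform convergence to optimality, are as in XKB; both are derived again here.

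Section 2 describes the estimators and the conditions. Section 3 presents the recursion and the finite-sample bound. Sections 4 and 5 obtain uniform convergence and optimality from this bound, and Section 6 concludes. The Appendix contains the proofs.

## 2. BASIC SETUP

We observe independent variables
$$X_i=\theta_i+\varepsilon_i,\qquad \varepsilon_i\sim N(0,A_i),\qquad i=1,\dots,p,$$
with known $A_i>0$. The $\theta_i$ and $A_i$ are nonrandom, and a bar denotes an average over $i\le p$. The loss is $l_p(\boldsymbol\theta,\hat{\boldsymbol\theta})=p^{-1}\sum_i(\hat\theta_i-\theta_i)^2$, and the risk $R_p$ is its expectation.

For shrinkage factors $\mathbf b$ and a location $\mu$, let
$$\hat\theta_i^{\mathbf b,\mu}=(1-b_i)X_i+b_i\mu,\qquad 
\mathrm{SURE}(\mathbf b,\mu)=\frac1p\sum_i\left[b_i^2(X_i-\mu)^2+(1-2b_i)A_i\right].$$
The semiparametric class of factors is
$$\mathcal B=\{\mathbf b\in[0,1]^p:\ b_i\le b_j\text{ whenever }A_i\le A_j\}.$$
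It contains the parametric class
$$\mathcal P=\{\mathbf b:\ b_i=A_i/(A_i+\lambda)\text{ for all }i,\ \ 0\le\lambda\le\infty\}.$$

Let $\mathcal C$ stand for either class. XKB considered three shrinkage locations. Each gives a set of *candidates*, with $\mathbf b$ ranging over $\mathcal C$, and a *criterion*.

| Location | Candidates | Criterion |
|---|---|---|
| Origin | $\hat{\boldsymbol\theta}^{\mathbf b,0}$ | $\mathrm{SURE}(\mathbf b,0)$ |
| Grand mean | $\hat{\boldsymbol\theta}^{\mathbf b,\bar X}$ | $\mathrm{SURE}^G(\mathbf b)=\mathrm{SURE}(\mathbf b,\bar X)+2p^{-2}\sum_i b_iA_i$ |
| Data driven | $\hat{\boldsymbol\theta}^{\mathbf b,\mu}$ with $\lvert\mu\rvert\le\max_i\lvert X_i\rvert$ | $\mathrm{SURE}(\mathbf b,\mu)$ |

In each case the SURE estimator $\hat{\boldsymbol\theta}^{\mathrm{SURE}}$ is a candidate that minimizes the criterion, and the oracle $\tilde{\boldsymbol\theta}^{OL}$ is a candidate that minimizes the loss. Both exist by compactness.

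In the last case, minimizing SURE over all real $\mu$, as XKB did, gives the same estimator. If $\mathbf b\ne\mathbf 0$, the minimizing $\mu$ is the weighted average $\sum_i b_i^2X_i/\sum_i b_i^2$, which lies in the allowed range. If $\mathbf b=\mathbf 0$, the value of $\mu$ has no effect.

We use the following conditions as $p\to\infty$:

(A) $\sum_i A_i^2=O(p)$;

(B) $\sum_i A_i\theta_i^2=O(p)$;

(G) $\bar\theta=o(\sqrt p)$;

(M) $\max_i|\theta_i|=o(\sqrt p)$.

Conditions (A) and (B) are those of XKB. Condition (G), needed only for the grand mean, is weaker than the boundedness of $\bar\theta$ used in their proof (see Remark 4.1). Condition (M), needed only for the data-driven location, is weaker than their condition (C′). The latter states that $\sum_i|\theta_i|^{2+\delta}=O(p)$ for some $\delta>0$, which forces $\max_i|\theta_i|=O(p^{1/(2+\delta)})$.

## 3. A RECURSIVE BOUND FOR THE ERROR OF SURE

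In this section, we bound the difference between SURE and the loss for a fixed $p$. Squaring $\hat\theta_i^{\mathbf b,\mu}-\theta_i=\varepsilon_i-b_i(X_i-\mu)$ and subtracting from the $i$th summand of SURE cancels the term in $b_i^2$. What remains is
$$p\left[\mathrm{SURE}(\mathbf b,\mu)-l_p(\boldsymbol\theta,\hat{\boldsymbol\theta}^{\mathbf b,\mu})\right]
=\sum_i u_i+2\sum_i b_iv_i-2\mu\sum_i b_i\varepsilon_i,\tag{3.1}$$
where $u_i=A_i-\varepsilon_i^2$ and $v_i=X_i\varepsilon_i-A_i$ have mean zero. We therefore need to control quantities of the form
$$S(\boldsymbol\xi)=\sup_{\mathbf b\in\mathcal B}\Big|\sum_i b_i\xi_i\Big|.$$

*Lemma 3.1.* If $\xi_1,\dots,\xi_p$ are independent with mean zero and finite variances, then
$$E\,S(\boldsymbol\xi)^2\le 2\sum_iE\xi_i^2.$$

The idea is to add up the $\xi_i$ in order of increasing $A_i$, resetting the total to zero whenever it becomes negative. The final total dominates every monotone weighted sum, while a reset can only reduce its square.

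To treat all locations together, let $T\ge0$ be any random variable with $ET^2<\infty$. It may depend on the data. Define
$$\Delta(T)=\sup_{\mathbf b\in\mathcal B,\ |\mu|\le T}\left|\mathrm{SURE}(\mathbf b,\mu)-l_p(\boldsymbol\theta,\hat{\boldsymbol\theta}^{\mathbf b,\mu})\right|,
\qquad V=\frac1p\sum_i(2A_i^2+A_i\theta_i^2).$$

*Theorem 3.1.* In the model of Section 2, for every $p$,
$$\left\{E\,\Delta(0)^2\right\}^{1/2}\le4\sqrt{\frac Vp}
\qquad\text{and}\qquad
E\,\Delta(T)\le4\sqrt{\frac Vp}+3\sqrt{\frac{\bar A\,ET^2}{p}}.$$
In particular, under (A) and (B), $\Delta(0)\to0$ in $L^2$, and $\Delta(T)\to0$ in $L^1$ whenever $ET^2=o(p)$.

The shrinkage location thus matters only through the single number $ET^2$.

## 4. SHRINKAGE TOWARD THE ORIGIN, THE GRAND MEAN, AND A DATA-DRIVEN LOCATION

The choices $T=0$, $T=|\bar X|$, and $T=\max_i|X_i|$ now give the uniform convergence results.

*Theorem 4.1.* Assume (A) and (B), and let $\mathcal C$ be $\mathcal P$ or $\mathcal B$. As $p\to\infty$, the following limits hold, each of them also in probability.

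(i) Without further conditions,
$$\sup_{\mathbf b\in\mathcal C}\left|\mathrm{SURE}(\mathbf b,0)-l_p(\boldsymbol\theta,\hat{\boldsymbol\theta}^{\mathbf b,0})\right|\to0\quad\text{in }L^2.$$

(ii) Under (G),
$$\sup_{\mathbf b\in\mathcal C}\left|\mathrm{SURE}^G(\mathbf b)-l_p(\boldsymbol\theta,\hat{\boldsymbol\theta}^{\mathbf b,\bar X})\right|\to0\quad\text{in }L^1.$$

(iii) Under (M),
$$\sup_{\mathbf b\in\mathcal C,\ |\mu|\le\max_i|X_i|}\left|\mathrm{SURE}(\mathbf b,\mu)-l_p(\boldsymbol\theta,\hat{\boldsymbol\theta}^{\mathbf b,\mu})\right|\to0\quad\text{in }L^1.$$

With $\mathcal C=\mathcal P$, the three parts give Theorems 3.1, 4.1, and 5.1 of XKB. With $\mathcal C=\mathcal B$, part (iii) gives their Theorem 6.1.

*Remark 4.1.* The grand-mean condition (C) of XKB is written as $\limsup\bar\theta<\infty$, but their proof uses it to bound $\bar\theta^2$. We read it in this two-sided sense, because an upper bound alone does not imply (ii). For example, $\theta_i=-i^2$ and $A_i=i^{-4}$ satisfy (A), (B), and $\bar\theta<0$. By Equation (3.1), the difference in (ii) at $\lambda=0$ is $-2\bar\theta\bar\varepsilon+o_P(1)$. Here $\bar\theta\bar\varepsilon$ is normal with standard deviation at least $|\bar\theta|/p\to\infty$.

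## 5. OPTIMALITY OF THE SURE ESTIMATORS

A minimizer of the criterion nearly minimizes any function uniformly close to it. The next theorem applies this to the loss.

*Theorem 5.1.* Assume (A) and (B). For the grand mean assume also (G), and for the data-driven location assume also (M). Then, for each of the three locations and for $\mathcal C=\mathcal P$ or $\mathcal B$,
$$l_p(\boldsymbol\theta,\hat{\boldsymbol\theta}^{\mathrm{SURE}})-l_p(\boldsymbol\theta,\tilde{\boldsymbol\theta}^{OL})\to0\quad\text{in }L^1\text{ and in probability.}$$
In particular, $R_p(\boldsymbol\theta,\hat{\boldsymbol\theta}^{\mathrm{SURE}})-E\,l_p(\boldsymbol\theta,\tilde{\boldsymbol\theta}^{OL})\to0$.

Consequently, no other rule for choosing among the same candidates does better in the limit.

*Corollary 5.1.* Under the conditions of Theorem 5.1, let $\hat{\boldsymbol\theta}$ be any data-dependent choice among the same candidates. Then, for every fixed $\eta>0$,
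$$P\left(l_p(\boldsymbol\theta,\hat{\boldsymbol\theta}^{\mathrm{SURE}})\ge l_p(\boldsymbol\theta,\hat{\boldsymbol\theta})+\eta\right)\to0,$$
and
$$\limsup_{p\to\infty}\left[R_p(\boldsymbol\theta,\hat{\boldsymbol\theta}^{\mathrm{SURE}})-R_p(\boldsymbol\theta,\hat{\boldsymbol\theta})\right]\le0.$$

These two statements contain Theorems 3.2, 3.3, 4.2, 4.3, 5.2, 5.3, and 6.2 of XKB and their corollaries. They also cover the semiparametric grand-mean estimator, whose analysis XKB omitted.

*Remark 5.1.* Normality enters the proofs only through $Eu_i^2$, $Ev_i^2$, and $E\varepsilon_i^4$. Suppose instead that the $\varepsilon_i$ are independent with mean zero, variance $A_i$, and $E\varepsilon_i^4\le\kappa A_i^2$ for a fixed $\kappa$. Then $Eu_i^2\le\kappa A_i^2$ and $Ev_i^2\le2\kappa A_i^2+2A_i\theta_i^2$. Theorem 3.1 therefore holds with constants depending on $\kappa$, and Theorems 4.1 and 5.1 and Corollary 5.1 hold unchanged. Kou and Yang (2017, Remark 6) noted a similar extension for errors with zero third moment.

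## 6. SUMMARY

We have given one elementary proof of the uniform convergence and optimality theorems of XKB. The error of SURE is affine in the shrinkage factors, and a running total that is reset at zero controls it for all monotone factors simultaneously. Under (A) and (B), all that remains is to check that the allowed range of locations has second moment $o(p)$. The argument depends on a fixed ordering of the factors, so it does not address matrix-valued shrinkage of the kind studied by Kwon (2025).

## APPENDIX: PROOFS

*Proof of Lemma 3.1.* Relabel the coordinates so that $A_1\le\dots\le A_p$; this permutation is not random. With $b_0=0$, every $\mathbf b\in\mathcal B$ then satisfies $b_0\le b_1\le\dots\le b_p\le1$. Define
$$W_0=0,\qquad W_k=(W_{k-1}+\xi_k)^+.$$
Since $\xi_k\le W_k-W_{k-1}$ and $W_{k-1}\ge0$,
$$b_k\xi_k\le b_kW_k-b_kW_{k-1}\le b_kW_k-b_{k-1}W_{k-1}.\tag{A.1}$$
Since $\xi_k$ has mean zero and is independent of $W_{k-1}$,
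$$EW_k^2\le E(W_{k-1}+\xi_k)^2=EW_{k-1}^2+E\xi_k^2.\tag{A.2}$$
Summing (A.1) over $k$ gives $\sum_kb_k\xi_k\le W_p$ for all $\mathbf b\in\mathcal B$. Summing (A.2) gives $EW_p^2\le\sum_kE\xi_k^2$. If $W_p'$ is built in the same way from $-\boldsymbol\xi$, then $S(\boldsymbol\xi)^2\le W_p^2+(W_p')^2$, and the lemma follows. □

*Proof of Theorem 3.1.* By Equation (3.1),
$$p\,\Delta(T)\le\Big|\sum_iu_i\Big|+2S(\mathbf v)+2T\,S(\boldsymbol\varepsilon).$$
We have $Eu_i^2=2A_i^2$ and, because $v_i=\theta_i\varepsilon_i-u_i$, also $Ev_i^2=2A_i^2+A_i\theta_i^2$. By independence and Lemma 3.1, the sum of the first two terms has $L^2$ norm at most $(1+2\sqrt2)\sqrt{pV}\le4\sqrt{pV}$.

The third term vanishes when $T=0$. In general, the Cauchy–Schwarz inequality and Lemma 3.1 bound its expectation by $2(2p\bar A\,ET^2)^{1/2}\le3(p\bar A\,ET^2)^{1/2}$. Dividing by $p$ gives both inequalities. The limits follow because $V$ and $\bar A\le(p^{-1}\sum_iA_i^2)^{1/2}$ are bounded under (A) and (B). □

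*Proof of Theorem 4.1.* We apply Theorem 3.1 in each case.

(i) The supremum is at most $\Delta(0)$.

(ii) The supremum is at most $\Delta(|\bar X|)+2\bar A/p$, and $E\bar X^2=\bar\theta^2+\bar A/p=o(p)$ by (A) and (G).

(iii) The supremum is at most $\Delta(\max_i|X_i|)$. Since $\max_i\varepsilon_i^2\le(\sum_i\varepsilon_i^4)^{1/2}$, the Cauchy–Schwarz inequality, (A), and (M) give
$$E\max_iX_i^2\le2\max_i\theta_i^2+2\Big(3\sum_iA_i^2\Big)^{1/2}=o(p).\qquad\square$$

*Proof of Theorem 5.1.* Let $D$ be the supremum in the relevant part of Theorem 4.1. The criterion at $\hat{\boldsymbol\theta}^{\mathrm{SURE}}$ is no larger than at $\tilde{\boldsymbol\theta}^{OL}$, and at each of them it is within $D$ of the loss. Hence
$$0\le l_p(\boldsymbol\theta,\hat{\boldsymbol\theta}^{\mathrm{SURE}})-l_p(\boldsymbol\theta,\tilde{\boldsymbol\theta}^{OL})\le2D,$$
and $ED\to0$. Markov's inequality gives convergence in probability. All expected losses are finite, since each coordinate of a candidate is at most $\max_i|X_i|$ in absolute value. □

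*Proof of Corollary 5.1.* Combine Theorem 5.1 with $l_p(\boldsymbol\theta,\hat{\boldsymbol\theta})\ge l_p(\boldsymbol\theta,\tilde{\boldsymbol\theta}^{OL})$. □
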